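# The Feedback Threshold for Sequence Preconditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimension-free prediction of marginally stable linear dynamical systems with complex spectra relies on autoregression, and hence on seeing past outputs. We ask how many of these outputs are needed. Suppose the spectrum lies in a compact subset $K$ of the closed unit disk and each output is revealed independently with probability $p$. We prove a sharp threshold at $b(K)$, the fraction of the unit circle that belongs to $K$. For $p>b(K)$, a second-order algorithm has expected cumulative squared error $O(\log T)$, counting the hidden rounds. For $p<b(K)$, every algorithm has error $\Omega(T)$, even if it chooses which outputs to see.

For the wedge spectra of Marsden and Hazan, the critical fraction of lost outputs is therefore $\delta/\pi$. For wedges we also determine the critical window: when the system norms are bounded by $T$, the minimax error above the threshold is $\min\{T,(p-b)^{-2}\}$ up to a factor $T^{o(1)}$.

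The proofs use 1) preconditioning polynomials supported on the observed lags, 2) a pigeonhole and concentration argument showing that these exist for every $K$, and 3) an explicit construction for wedges, which also yields the matching lower bound.

## 1 Introduction

A linear dynamical system can have long memory and a very large hidden state and still be easy to predict. Consider

$$\mathbf h_t=\mathbf A\mathbf h_{t-1}+\mathbf Bu_t,\qquad y_t=\mathbf C\mathbf h_t,\qquad \mathbf h_0=0,\tag{1}$$

with bounded scalar inputs and outputs. Building on Universal Sequence Preconditioning (USP) [1], Marsden and Hazan [2] obtained cumulative squared error $O(\delta^{-4}\log^2T)$ whenever the spectrum lies in the wedge

$$W_{\pi-\delta}=\{z:|z|\le1,\ |\arg z|\le\pi-\delta\}.$$

Their predictor regresses on the last $n\approx\delta^{-2}\log T$ inputs and outputs. A Faber polynomial certifies that this window can stand in for the hidden state.

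The certificate uses the whole window. If a sensor loses even a small constant fraction of its readings, complete windows become polynomially rare. This raises the question that we answer here: **what fraction of the outputs must a dimension-free predictor see?**

Suppose that after each prediction the true output is revealed with probability $p$, and that the learner is charged in every round. For a spectral set $K$, define

$$b(K)=\frac{\text{length of }K\cap\{|z|=1\}}{2\pi}.$$

In particular $b(W_{\pi-\delta})=1-\delta/\pi$. We show that a guarantee polylogarithmic in the horizon and the system norms is possible if and only if $p>b(K)$. Table 1 compares this with earlier work.

| Spectrum | Outputs seen | Cumulative error | Method |
|---|---|---|---|
| Nearly real | All | $\tilde O(T^{11/13})$ | USP [1] |
| $W_{\pi-\delta}$ | All | $O(\delta^{-4}\log^2T)$ | Marsden and Hazan [2] |
| Real or fast decaying, except $k$ modes | All | $\tilde O(k^2\log^3T)$ | Ran-Milo et al. [3] |
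| Any $K$ | Fraction $p>b(K)$ | $O(\log T)$ | **Corollary 1** |
| $W_{\pi-\delta}$ | Fraction $p=b+\gamma$ | $\tilde O(p^{-1}\gamma^{-2}\log T)$ | **Corollary 2** |
| Any $K$ | Fraction $p<b(K)$ | $\Omega(T)$ | **Theorem 2** |

*Table 1: Dimension-free bounds, with the dependence on system norms suppressed.*

### 1.1 Our Results

Let $L$ bound the system norms, and let $V_T(K,p,L)$ be the minimax expected cumulative error. Section 2.1 gives the definitions.

**A Sharp Threshold for Every Spectrum.** If $p>b(K)$, then $V_T=O(\log(TL))$ (Corollary 1). If $p<b(K)$, then $V_T=\Omega(T)$ already for $L=1$ (Theorem 2). Only the total length of $K$ on the circle matters. A spectrum with a thousand small gaps has the same threshold as one with a single gap of the same total length.

**The Critical Window for Wedges.** For $K=W_{\pi-\delta}$ and $\gamma=p-b(K)>0$, Corollary 2 gives $V_T=\tilde O(p^{-1}\gamma^{-2}\log(TL))$ with absolute constants. This improves on [2] even at $p=1$. Theorem 3 shows that the exponent 2 is optimal. For fixed $\delta$ and $L=T$, the two results give

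$$V_T=\min\{T,\gamma^{-2}\}\,T^{o(1)}$$

uniformly in $p>b$, and $V_T=T^{1-o(1)}$ at $p=b$.

### 1.2 Tightness and the Role of Randomness

The linear lower bound holds for a learner that selects its observations adaptively and sees all of them before predicting. Independent coin flips thus attain the same threshold as the best observation strategy.

Density alone does not explain the upper bound. Suppose $K$ meets the circle and is invariant under rotation by $2\pi/q$. Let $P(z)=z^n+\sum_jc_jz^{n-j}$ use no lag $j$ divisible by $q$. Averaging $\omega^{-n}P(\omega z)$ over the $q$-th roots of unity $\omega$ gives $z^n$, so $\sup_K|P|\ge1$. This happens although the available lags have density $1-1/q$ and $b(K)$ may be zero. The main work in the general case is to show that random patterns have no such obstruction.

### 1.3 Related Work

The closest work is [2], from which we take the system class and the plan of pairing a polynomial certificate with a second-order learner. Identity (3) below is from [1]. Ran-Milo, Assos and Hazan [3] combine autoregression with spectral filters and allow some unstable modes. All three papers assume that every output is seen. Spectral filtering for symmetric systems [4] can represent the output by a few filters of the inputs alone, which is consistent with the threshold $b=0$ for real spectra.

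**Missing Observations.** Kalman filtering with intermittent observations also has a critical probability [5]. There the model is known and the threshold comes from unstable eigenvalues. Anava, Hazan and Zeevi [6] prove regret bounds against autoregressive predictors that impute missing values. Ruwanpathirana, Tyagi and Wang [7] estimate structured transition matrices from incomplete trajectories. To our knowledge, the feedback needed for dimension-free prediction has not been studied.

**Sampling Theory.** The quantity $b(K)$ is Landau's necessary sampling density [8], and our linear lower bound follows his eigenvalue count. For a single band, the density theorems of Pólya and Levinson [9] show that sufficiently dense past samples determine a signal. Beutler [10] applied them to irregular and random sampling. Our wedge construction is a finite-window form of their zero-counting argument. For general bands, Olevskii and Ulanovskii [11] construct special universal sampling sets, and Avron et al. [12] use random samples with logarithmic oversampling. Those results concern reconstruction from samples on both sides. We need exponentially accurate extrapolation from a finite random past, at every density above $b(K)$, with arbitrary inputs.

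**Borrowed Tools.** Finding small polynomials by pigeonhole is classical; see Borwein, Erdélyi and Kós [13]. Our concentration step is the blowing-up argument of Ahlswede, Gács and Körner [14]. Counting high-leverage rounds by a determinant is standard, as in [15]. For the potential theory we use, see [16].

## 2 Theoretical Results Overview

We first fix the model and recall the USP identity. We then describe the two constructions that make it usable with missing outputs.

### 2.1 Overview of Preconditioning with Missing Outputs

Let $T\ge3$, $L\ge1$ and $0<p\le1$. Let $K$ be a nonempty compact subset of the closed unit disk, symmetric under conjugation. A system (1) with an input sequence is *admissible* if:

- $\mathbf A$ is diagonalizable with spectrum in $K$;
- $\kappa\|\mathbf B\|\|\mathbf C\|\le L$, where $\kappa$ is the condition number of a diagonalizing matrix;
- $|u_t|\le1$ and $|y_t|\le1$ for $t\le T$.

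The hidden dimension is unrestricted, and other output bounds follow by rescaling.

The instance is fixed in advance. In round $t$ the learner sees $u_t$ and predicts $\hat y_t$. An independent coin then reveals $y_t$ with probability $p$. We define

$$V_T(K,p,L)=\inf_{\text{learners}}\ \sup_{\text{admissible instances}}\ \mathbb E\sum_{t=1}^T(\hat y_t-y_t)^2.$$

Set $u_t=y_t=0$ for $t\le0$, and regard these outputs as revealed. Then $y_t=\sum_{s\ge0}\theta_su_{t-s}$, where diagonalization and Cauchy–Schwarz give

$$\theta_s=\mathbf C\mathbf A^s\mathbf B=\sum_k\mu_kz_k^s,\qquad z_k\in K,\qquad\sum_k|\mu_k|\le L.\tag{2}$$

Conversely, suppose real numbers $\theta_0,\dots,\theta_{T-1}$ are the moments of a complex measure on $K$ of total variation at most $L$. By Carathéodory's theorem the measure can be taken finitely supported. One $2\times2$ rotation-scaling block per atom then realizes these numbers with $\kappa=1$ and $\|\mathbf B\|\|\mathbf C\|\le L$.

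Let $P(z)=\sum_{j=0}^nc_jz^{n-j}$ with $c_0=1$. For $s\ge n$, the convolution $(c*\theta)_s$ equals $\sum_k\mu_kz_k^{s-n}P(z_k)$. Hence

$$y_t+\sum_{j=1}^nc_jy_{t-j}=\sum_{s=0}^{n-1}(c*\theta)_s\,u_{t-s}+\epsilon_t,\qquad|\epsilon_t|\le TL\sup_K|P|.\tag{3}$$

To use (3), we need $c_j=0$ whenever $y_{t-j}$ is missing. Call a set of lags $S\subseteq[n]=\{1,\dots,n\}$ **$(\alpha,G)$-good** if there is a real polynomial

$$P(z)=z^n+\sum_{j\in S}c_jz^{n-j},\qquad\sup_K|P|\le\alpha,\qquad1+\sum_{j\in S}|c_j|\le G.\tag{4}$$

Finding $P$ is a convex problem, and supersets of good sets are good. A *$p$-random* set contains each lag independently with probability $p$.

### 2.2 Contribution One: Preconditioners on Random Lags

On $K$, a polynomial of degree $n$ has about $b(K)n$ effective degrees of freedom. A pigeonhole argument therefore finds an exponentially small polynomial with any $pn$ prescribed exponents. It does not control the leading exponent, so it shows only that *some* round in each window is predictable.

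To pass from some rounds to nearly all rounds, we show that lag $j$ can be deleted from a preconditioner at the cost of a factor $O(n/j)$. By concentration of measure, nearly every pattern is close to a good one, and the differences can be deleted cheaply.

The polynomial changes from round to round, so there is no fixed autoregressive vector to learn. We learn the parameters $\theta_s$ instead, and put the changing coefficients into the features.

### 2.3 Contribution Two: The Critical Window via Conformal Mapping

For a wedge, we write down the coefficients as residues of a function with poles at the observed lags. With a tuning parameter $a$, an observation at lag $j\gg a$ contributes about $2\sqrt{a/j}$ to $\log(1/\alpha)$. A surplus density $\gamma$ gains order $\gamma\sqrt{an}$ in total, at a cost of order $a$. Taking $a$ proportional to $\gamma^2n$ gives $\alpha=e^{-\Omega(\gamma^2n)}$.

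At $\gamma=0$, the same weighted sum behaves like Brownian motion in $\log j$. An exact determinant calculation shows that the resulting predictor is asymptotically optimal on a logarithmic scale. Since it has error at least $T^{-\eta}$ on a constant fraction of rounds, for any fixed $\eta>0$, we obtain a nearly linear lower bound.

## 3 Main Theorems and Proofs

**Algorithm 1: Ridge regression with sparse preconditioning**

1. **Input:** memory $n$, tolerances $\alpha,G$, feature dimension $m$, regularization $\lambda$.
2. **Initialize:** $M=\lambda I_m$ and $v=0$.
3. **For** $t=1,\dots,T$:
   - Observe $u_t$ and set $S_t=\{j\in[n]:y_{t-j}\text{ was revealed}\}$.
   - If $S_t$ is not $(\alpha,G)$-good, predict $0$ and skip the remaining steps.
   - Choose $P$ as in (4). Compute $o_t=-\sum_{j\in S_t}c_jy_{t-j}$ and a feature vector $a_t\in\mathbb R^m$, specified below.
   - Predict $o_t+a_t^\top M^{-1}v$, clipped to $[-1,1]$.
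   - If $y_t$ is revealed, add $a_ta_t^\top$ to $M$ and $(y_t-o_t)a_t$ to $v$.

Call round $t$ good if $S_t$ is good.

**Theorem 1 (Learning with a sparse certificate).** *Suppose a $p$-random subset of $[n]$ is $(\alpha,G)$-good with probability at least $1-1/T$. Suppose there are $R\ge1$ and $x^*\in\mathbb R^m$ with $\|x^*\|_\infty\le L$ such that every good round satisfies*

$$\|a_t\|_\infty\le R,\qquad|y_t-o_t-a_t^\top x^*|\le\varepsilon:=(TL)^{-2}.$$

*Then Algorithm 1 with $\lambda=\varepsilon^2/(mL^2)$ satisfies*

$$\mathbb E\sum_{t=1}^T(\hat y_t-y_t)^2=O\left(\frac mp\left(1+\frac{\log(mR)}{\log(TL)}\right)\right).$$

*Proof.* Fix a good round. The vector $x=M^{-1}v$ minimizes

$$J(x)=\lambda\|x\|^2+\sum_s(y_s-o_s-a_s^\top x)^2,$$

where the sum is over earlier update rounds. Therefore

$$(x^*-x)^\top M(x^*-x)=J(x^*)-J(x)\le T\varepsilon^2.$$

Put $w_t=a_t^\top M^{-1}a_t$. Clipping cannot increase the error, so

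$$(\hat y_t-y_t)^2\le\varepsilon^2\bigl(1+\sqrt{Tw_t}\bigr)^2\le2T\varepsilon^2(1+w_t).$$

This is at most $2/T$ when $1+w_t\le(TL)^2$.

The product of $1+w_t$ over update rounds is the final value of $\det(M/\lambda)$, which is at most $(1+TR^2/\lambda)^m$. So the number of update rounds with $1+w_t>(TL)^2$ is at most

$$\frac{m\log(1+mR^2(TL)^6)}{2\log(TL)}.$$

Each costs at most $4$, and the other update rounds cost at most $2$ in total.

The coin in round $t$ is independent of $S_t$ and of the loss in that round. The expected loss on good rounds is therefore $1/p$ times the expected loss on update rounds. Each $S_t$ stochastically contains a $p$-random set, so the remaining rounds cost at most $1$ in expectation. ∎

The next lemma supplies the certificate for every spectral set. It is proved in Appendix A.

**Lemma 1 (Preconditioners on random lags).** *If $p>b(K)$, there is $c=c(K,p)>0$ such that, for all large $n$, a $p$-random subset of $[n]$ is $(e^{-cn},2^{n+1})$-good with probability at least $1-e^{-cn}$.*

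**Corollary 1 (Main result: logarithmic error above the threshold).** *If $p>b(K)$, then $V_T(K,p,L)\le C(K,p)\log(TL)$.*

*Proof.* Choose $n=O(\log(TL))$ large enough that Lemma 1 applies and $e^{-cn}\le(TL)^{-3}$. Take $m=n$ and

$$x^*=(\theta_0,\dots,\theta_{n-1}),\qquad(a_t)_i=\sum_{j=0}^{n-1-i}c_ju_{t-i-j}\quad(0\le i<n).$$

By (2) and (3), Theorem 1 applies with $R=2^{n+1}$. Since $\log(mR)=O(\log(TL))$, the claim follows. ∎

For wedges we use an explicit certificate and a shorter feature vector. From now on $W=W_{\pi-\delta}$ with $0<\delta<\pi$. The next two lemmas are proved in Appendices B and C, and their constants are absolute.

**Lemma 2 (Sparse preconditioners for wedges).** *Let $K=W$ and $\gamma=p-b(W)>0$. If $\gamma^2n\ge320$, then a $p$-random subset of $[n]$ is*

$$\bigl(e^{-\gamma^2n/64},\ 3n^2e^{5\gamma n}\bigr)\text{-good}$$

*except with probability at most $(n+1)\exp(-c\gamma^2n/\log(2/\gamma))$.*

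**Lemma 3 (Feature compression).** *Let $K=W$, $n\ge2$ and $q\ge1$. There is $m=O(q\log n)$ such that every admissible system has a vector $x^*\in\mathbb R^m$, with $\|x^*\|_\infty\le L$, with the following property. From the inputs and any $P$ satisfying (4), the learner can compute $a_t$ with $\|a_t\|_\infty=O(n^3G)$ and*

$$\Bigl|\sum_{s<n}(c*\theta)_su_{t-s}-a_t^\top x^*\Bigr|=O\bigl(Ln^3(\alpha+2^{-q}G)\bigr).$$

**Corollary 2 (Wedge spectra).** *Let $\gamma=p-1+\delta/\pi>0$ and $\ell=\log(TL)$. Then*

$$V_T(W,p,L)=O\left(\frac{\ell}{p\gamma^2}\log^3\frac{2\ell}{\gamma}\right).$$

*Proof.* Let $n=\lceil C\gamma^{-2}\ell\log(2/\gamma)\rceil$ for a large absolute constant $C$. If $n>T$, predicting zero suffices. Otherwise take $\alpha,G$ from Lemma 2, whose failure probability is then at most $1/T$.

Apply Lemma 3 with $q=\lceil\log_2(G/\alpha)\rceil$. Together with (3), the total approximation error is $O(T^3L\alpha)\le(TL)^{-2}$. Since $\log n\le\ell\le\gamma n$, we have $m=O(\gamma n\log n)$ and $\log(mR)=O(\gamma n)$. Theorem 1 gives the bound $O((\gamma n)^2\log n/(p\ell))$, and $\log n=O(\log(2\ell/\gamma))$. ∎

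We now turn to lower bounds, which use two facts about Gaussian priors.

**(G1) Conditioning.** Suppose a learner reads at most $k$ coordinates of $y\sim\mathcal N(0,\Sigma)$, possibly adaptively. Given its observations and internal randomness, $y$ is Gaussian with a covariance $\Sigma'$ such that $\Sigma-\Sigma'$ is positive semidefinite of rank at most $k$. In particular, the decreasingly ordered eigenvalues satisfy $\lambda_i(\Sigma')\ge\lambda_{i+k}(\Sigma)$.

**(G2) Truncation.** Let $y\in\mathbb R^N$, $N\le T$, be centered Gaussian with variances at most $1$. Then $y'=y/\sqrt{10\log N}$ is bounded by $1$ except with probability $O(N^{-4})$. Suppose that, outside an event of probability $O(N^{-4})$, $y'$ consists of the first $N$ outputs of an admissible instance with a fixed input. If every learner has expected loss at least $\Lambda$ on $y$, then

$$V_T\ge\frac{\Lambda}{10\log N}-O(1/N).$$

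Indeed, we may clip the predictions for $y'$ to $[-1,1]$. The loss then has second moment $O(N^2)$, so the exceptional event contributes $O(1/N)$ by Cauchy–Schwarz.

**Theorem 2 (Lower bounds for every spectrum).** *Let $b=b(K)$.*

*(a) If $p<b$, then $V_T(K,p,1)=\Omega(T)$. The same bound holds for learners that adaptively read any $pT$ outputs before predicting.*

*(b) If $p=b$, then $V_T(K,p,\sqrt T)=\Omega(\sqrt T/\log T)$.*

*The constants depend on $K$ and $p$.*

*Proof.* Let $E=K\cap\{|z|=1\}$, let $\nu$ be normalized arc length, and set $H_{st}=\int_Ez^{s-t}d\nu$ for $0\le s,t<T$. This matrix is real and symmetric, with $0\prec H\preceq I$ and $\operatorname{tr}H=bT$. Parseval's identity gives $\operatorname{tr}H^2=(b-o(1))T$. The eigenvalues below $1/2$ sum to at most $2\operatorname{tr}(H-H^2)=o(T)$. So at least $(b-o(1))T$ eigenvalues are at least $1/2$.

Draw $w\sim\mathcal N(0,I_T)$ and put $\theta=H^{1/2}w$. Then

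$$\theta_s=\int_Ez^sf\,d\nu,\qquad f(z)=\sum_t(H^{-1/2}w)_tz^{-t},\qquad\int_E|f|^2d\nu=\|w\|^2.$$

Thus $\theta$ is realized by a system with norm bound $\|w\|$.

*Part (a).* Let $\eta=(b-p)/4$ and $k=\lfloor\eta T\rfloor$. Balister et al. [17] proved that, for an absolute $c_*>0$ and every $k\ge2$, some degree-$k$ polynomial with coefficients $\pm1$ has modulus at least $c_*\sqrt k$ on the unit circle. Use its coefficients, followed by zeros, as the input. Let $U$ be the $T\times T$ convolution matrix of this input. By Parseval, $\|Ux\|\ge c_*\sqrt k\|x\|$ for every $x$ supported on the first $T-k$ coordinates.

Let $y=UH^{1/2}w/\sqrt T$. Consider the vectors $w$ in the span of the eigenvectors of $H$ with eigenvalue at least $1/2$ for which $H^{1/2}w$ has this support. They form a subspace of dimension at least $(b-\eta-o(1))T$. Hence the covariance of $y$ has that many eigenvalues of size at least $\lambda_0=c_*^2\eta/3$.

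Suppose the learner reads at most $(p+\eta)T$ outputs. By (G1), for large $T$ the conditional covariance retains $k$ eigenvalues of size at least $\lambda_0$. A Gaussian $Z$ with any mean and variance at least $\lambda_0$ satisfies $\mathbb Ee^{-4Z^2/\lambda_0}\le1/3$. Consequently

$$\Pr\bigl(\|\hat y-y\|^2\le\lambda_0k/8\bigr)\le e^{k/2}3^{-k}\le e^{-k/2}.\tag{5}$$

Each $y_t$ has variance at most $1$. Šidák's inequality [18] states that $\Pr(\|y\|_\infty\le R)\ge\prod_t\Pr(|y_t|\le R)$ for a centered Gaussian vector. Choose a constant $R=R(\eta)\ge2$ making this product at least $e^{-k/4}$. Also $\Pr(\|w\|>2\sqrt T)\le e^{-T/2}$. So the event

$$\|y\|_\infty\le R,\qquad\|w\|\le2\sqrt T$$

has probability at least $e^{-k/4}/2$. On this event, $y/R$ is the output of an admissible instance with $L=1$.

Condition the prior on this event. By (5), the loss on $y/R$ exceeds $\lambda_0k/(8R^2)=\Omega(T)$ with probability at least $1-2e^{-k/4}$. Random feedback is covered as well, since the coins are independent of the instance and reveal at most $(p+\eta)T$ outputs with probability tending to one.

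*Part (b).* Use a unit impulse as input, so that $y=\theta$. After $k$ observations, (G1) leaves total variance at least $(bT-k)_+$. For $0<b<1$ and $k\sim\mathrm{Bin}(T,b)$, this has expectation $\Omega(\sqrt T)$. For $b=1$ we have $H=I$, and every online learner has expected loss at least $T$. Apply (G2). ∎

For wedges the lower bound at the threshold is nearly linear, and it extends across the critical window. The proof is in Appendix D.

**Theorem 3 (The critical window).** *Fix $\delta\in(0,\pi)$ and $\eta>0$, and put $b=1-\delta/\pi$. There is $c=c(\delta,\eta)>0$ such that*

$$V_T(W,p,L)\ge cN^{1-\eta}$$

*for every positive integer $N$ with $N\le T$, $N\le L^2$ and $p\le b+N^{-1/2}$.*

## 4 Conclusion

**Summary.** The critical feedback rate for dimension-free prediction is the fraction of the unit circle occupied by the spectrum. For wedges, losing a fraction $1-p$ of the outputs has the effect of shrinking the gap from $\delta$ to $\delta-\pi(1-p)$. Near the threshold, the error grows like the inverse square of the remaining gap.

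**Limitations.** As in the theory of [2], the revealed outputs are noiseless. Our algorithm is tuned using $K,p,L$ and $T$. We do not estimate the constant in Corollary 1, and the wedge bounds match only up to subpolynomial factors.

**Future Directions.** For general $K$ at $p=b(K)$, a gap remains between $\sqrt T/\log T$ and $T$. It would also be interesting to find the threshold when outputs are corrupted at unknown times.

## References

[1] A. Marsden and E. Hazan. Universal sequence preconditioning. NeurIPS, 2025.

[2] A. Marsden and E. Hazan. The power of second order methods for sequence preconditioning. arXiv:2605.08390, 2026.

[3] Y. Ran-Milo, A. Assos and E. Hazan. A memory efficient unified algorithm for online learning of linear dynamical systems. arXiv:2607.02050, 2026.

[4] E. Hazan, K. Singh and C. Zhang. Learning linear dynamical systems via spectral filtering. NeurIPS, 2017.

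[5] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. Jordan and S. Sastry. Kalman filtering with intermittent observations. *IEEE Trans. Automat. Control* 49, 2004.

[6] O. Anava, E. Hazan and A. Zeevi. Online time series prediction with missing data. ICML, 2015.

[7] A. K. Ruwanpathirana, H. Tyagi and S. G. W. Wang. Learning structured linear dynamical systems from missing observations. arXiv:2610.11869, 2026.

[8] H. J. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Math.* 117, 1967.

[9] N. Levinson. *Gap and Density Theorems*. AMS, 1940.

[10] F. J. Beutler. Error-free recovery of signals from irregularly spaced samples. *SIAM Review* 8, 1966.

[11] A. Olevskii and A. Ulanovskii. Universal sampling and interpolation of band-limited signals. *Geom. Funct. Anal.* 18, 2008.

[12] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker and A. Zandieh. A universal sampling method for reconstructing signals with simple Fourier transforms. STOC, 2019.

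[13] P. Borwein, T. Erdélyi and G. Kós. Littlewood-type problems on $[0,1]$. *Proc. London Math. Soc.* 79, 1999.

[14] R. Ahlswede, P. Gács and J. Körner. Bounds on conditional probabilities with applications in multi-user communication. *Z. Wahrsch. Verw. Gebiete* 34, 1976.

[15] D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.

[16] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[17] P. Balister, B. Bollobás, R. Morris, J. Sahasrabudhe and M. Tiba. Flat Littlewood polynomials exist. *Ann. of Math.* 192, 2020.

[18] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62, 1967.

[19] P. Diaconis and D. Freedman. Finite exchangeable sequences. *Ann. Probab.* 8, 1980.

## Appendix A: Proof of Lemma 1

Enlarge $K$ by the disk $|z|\le1/2$ and all segments $[0,z]$ with $z\in K$. This preserves compactness, symmetry and $b=b(K)$. Let $\alpha_n(S)$ be the minimum of $\sup_K|P|$ over complex polynomials $P(z)=z^n+\sum_{j\in S}c_jz^{n-j}$.

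Taking real parts of the coefficients does not increase the supremum. If the supremum is at most $1$, Cauchy's estimate on $|z|=1/2$ bounds the coefficient sum by $2^{n+1}$. It therefore suffices to show that $\alpha_n(S)$ is exponentially small, except with exponentially small probability.

**Part I: Every large set of exponents supports a small monic polynomial.** Put $\eta=(p-b)/10$. We claim there is $\rho>0$ with the following property for large $n$. Every $E\subseteq\{0,\dots,n\}$ with $|E|\ge(p-\eta)n$ contains the exponents of a monic polynomial bounded by $e^{-\rho n}$ on $K$.

Let $I$ be the open $\vartheta$-neighborhood of $K\cap\{|z|=1\}$ in the circle, and let $J$ be its closed $2\vartheta$-neighborhood. Then $J$ is a finite union of arcs. Fix $\vartheta\in(0,1)$ so that $J$ has normalized length at most $b+\eta$. The harmonic measure of $I$ tends to $1$ at every point of $I$. By compactness, there is $r\in(0,1)$ such that it is at least $1-\eta/4$ at every $z\in K$ with $|z|>r$. Choose $\beta>0$ with

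$$\max\{r^\eta,\ \cos^{2\eta}(\vartheta/2)\}\le e^{-3\beta},$$

and set $M=\lceil e^{\beta n}\rceil$, $q=\lceil\eta n\rceil$ and $N=n+2q+1$.

The set $E'=E\cap[\eta n,n]$ has at least $(b+8\eta)n-1$ elements. The number $D$ of $N$-th roots of unity in $J$ is at most $(b+3\eta)n+O(1)$.

Consider the $M^{2|E'|}$ polynomials with exponents in $E'$ whose coefficients have real and imaginary parts in $\{1,\dots,M\}$. Record their values at these $D$ points on a square grid of side $M^{-2\eta}$. There are at most $(5nM^{1+2\eta})^{2D}$ possible records. Since $(1+2\eta)(b+3\eta)\le b+5\eta$, two polynomials share a record when $n$ is large. Their difference $Q\ne0$ has Gaussian integer coefficients and satisfies

$$|Q(z)|\le2nM|z|^{\eta n}\quad(|z|\le1),\qquad|Q(\omega)|\le2M^{-2\eta}\quad(\omega^N=1,\ \omega\in J).$$

Fix $e^{i\phi}\in I$. The trigonometric polynomial

$$x\mapsto Q(e^{ix})\cos^{2q}\bigl((x-\phi)/2\bigr)$$

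has its frequencies among $N$ consecutive integers. By discrete Fourier inversion, its modulus at $\phi$ is at most the sum of its moduli at the points $2\pi k/N$. Thus, for large $n$,

$$|Q(e^{i\phi})|\le N\bigl(2M^{-2\eta}+2nMe^{-3\beta n}\bigr)\le M^{-\eta}.$$

For $z\in K$ with $|z|>r$, subharmonicity of $\log|Q|$ now gives

$$\log|Q(z)|\le-(1-\eta/4)\,\eta\log M+(\eta/4)\log(2nM)\le-(\eta/2)\log M.$$

For $|z|\le r$ we have $|Q(z)|\le2nMe^{-3\beta n}\le M^{-\eta/2}$. The leading coefficient of $Q$ has modulus at least $1$. Dividing by it proves the claim with $\rho=\beta\eta/2$.

**Part II: Good patterns have probability at least $1/(2n+2)$.** A $p$-random $E\subseteq\{0,\dots,n\}$ satisfies the size condition of Part I with probability at least $1/2$. By a union bound, there is a fixed degree $i$ such that, with probability at least $1/(2n+2)$, some monic polynomial of degree $i$ with lower exponents in $E$ is bounded by $e^{-\rho n}$ on $K$.

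The lags $\{i-e:e\in E,\ e<i\}$ form a $p$-random subset of $[i]$. Multiplying by $z^{n-i}$ preserves the lags and does not increase the supremum. Therefore

$$\mathcal A=\{S\subseteq[n]:\alpha_n(S)\le e^{-\rho n}\}\quad\text{satisfies}\quad\Pr(\mathcal A)\ge\frac1{2n+2}.$$

**Part III: Deleting lags.** For $P(z)=\sum_ic_iz^{n-i}$ and $j\in[n]$, define

$$\tilde P(z)=\frac{e^{j/n}P(z)-e\,P(e^{-1/n}z)}{e^{j/n}-1}=\sum_ic_i\,\frac{e^{j/n}-e^{i/n}}{e^{j/n}-1}\,z^{n-i}.$$

This keeps the leading coefficient, deletes lag $j$, and creates no new lag. Since $e^{-1/n}K\subseteq K$, it multiplies the supremum by at most $2en/j$. Deleting $k$ distinct lags thus costs at most $(2en)^k/k!\le(2e^2n/k)^k$.

Choose $\tau\in(0,1)$ with $\tau\log(2e^2/\tau)\le\rho/2$. Let $\Delta$ be the Hamming distance from $S$ to $\mathcal A$. If $\Delta\le\tau n$, start from a nearest member of $\mathcal A$ and delete the lags outside $S$. This gives $\alpha_n(S)\le e^{-\rho n/2}$.

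Changing one coin changes $\Delta$ by at most $1$. McDiarmid's inequality gives $\Pr(\Delta=0)\le e^{-2(\mathbb E\Delta)^2/n}$, so $\mathbb E\Delta=O(\sqrt{n\log n})$ by Part II. A second application gives $\Pr(\Delta>\tau n)\le e^{-\tau^2n}$ for large $n$. Take $c=\min\{\rho/2,\tau^2\}$. ∎

## Appendix B: Proof of Lemma 2

Write $b=b(W)$. Parts I and II hold for every $S\subseteq[n]$ and every $1\le a\le n/64$.

**Part I: An explicit polynomial.** Let $\Omega$ be the image, under $s\mapsto s^2-a$, of the open disk with diameter $[0,\sqrt n]$. This map is conformal, $\Omega\cap\mathbb R=(-a,n-a)$, and $\operatorname{Re}w\le n$ on $\Omega$. Let $g(\cdot,\cdot)$ be the Green function of $\Omega$, extended by zero. Put $\Lambda=\{0\}\cup(S\cap\Omega)$, and for integers $j\ge0$ in $\Omega$ define

$$X_j=\sum_{k\in\Lambda\setminus\{j\}}g(j,k)-b\int_{\mathbb R}g(j,x)\,dx.$$

Let $\psi$ map the unit disk conformally onto $\Omega$, with $\psi(0)=0$ and $\psi'(0)>0$. The points $\zeta_j=\psi^{-1}(j)$ are real. Set

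$$\mathcal B(\zeta)=\prod_{j\in\Lambda}\frac{\zeta-\zeta_j}{1-\zeta_j\zeta}.$$

Let $\Phi$ be analytic in the disk and real on its real diameter, with $\operatorname{Re}\Phi$ the least harmonic majorant of $\pi b|\operatorname{Im}\psi|$. The Riesz measure of $|\operatorname{Im}w|$ is $dx/\pi$ on the real axis, so

$$\operatorname{Re}\Phi(\zeta_j)=b\int g(j,x)\,dx.$$

For $z\in W\setminus\{0\}$ and $w\in\Omega$, the principal branch satisfies $|z^{n-w}|\le e^{\pi b|\operatorname{Im}w|}$. Hence $e^{-\Phi(\zeta)}z^{n-\psi(\zeta)}$ is bounded by $1$ on the disk. Divide by $\mathcal B$ and integrate over circles of radius tending to $1$. The residue theorem gives

$$\Bigl|\sum_{j\in\Lambda}r_jz^{n-j}\Bigr|\le1,\qquad r_j=\frac{e^{-\Phi(\zeta_j)}}{\mathcal B'(\zeta_j)},\qquad|r_j|=(1-\zeta_j^2)e^{X_j}.$$

Since $\zeta_0=0$, the real coefficients $c_j=r_j/r_0$ define a monic polynomial with lags in $S$ and

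$$\sup_W|P|\le e^{-X_0},\qquad|c_j|\le e^{X_j-X_0}.\tag{6}$$

**Part II: Estimates for the Green function.** Write $g(x)=g(0,x)$, $\sigma=\sqrt a$ and $s=\sqrt{x+a}$. The Green function of a disk gives, for $-a<x<n-a$,

$$g(x)=\log\frac{s+\sigma-2s\sigma/\sqrt n}{|s-\sigma|}.$$

In particular,

$$\int_{-a}^0g\le\int_0^\sigma2s\log\frac{\sigma+s}{\sigma-s}\,ds=2a.$$

For $0<x<n-a$ we have $g=\log(1+v)$ with $v=2\sigma(1-s/\sqrt n)/(s-\sigma)$, so $g$ is decreasing there. Also $g\ge v/(1+v)\ge\sigma(1-s/\sqrt n)/s$, which gives

$$\int_0^\infty g\ge\sqrt{an}\,\bigl(1-\sqrt{a/n}\bigr)^2\ge\tfrac34\sqrt{an}.$$

Using $s-\sigma=x/(s+\sigma)$ and $\log(1+v)=v+O(v^2)$, we further get

$$g(x)\le\log\frac{8a}x\quad(0<x\le a),\qquad g(x)=2\sqrt{\frac ax}+O\Bigl(\frac ax+\sqrt{\frac an}\Bigr)\quad(a<x\le n).\tag{7}$$

Thus $\sum_{j\ge1}g(j)\ge\int_1^\infty g\ge\int_0^\infty g-\log(8ea)$. Let $\chi_j$ indicate whether $j\in S$. For every $p\in[b,1]$ we conclude that

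$$X_0\ge\sum_{j=1}^n(\chi_j-p)g(j)+\tfrac34(p-b)\sqrt{an}-2ba-\log(8ea).\tag{8}$$

**Part III: Random lags.** Take $a=\gamma^2n/64\ge5$. The deterministic terms in (8) total at least $4a-\log(8ea)\ge3a$. By (7), $\sum_jg(j)^2=O(a\log(2/\gamma))$. Hoeffding's inequality gives $X_0\ge a$ except with probability $\exp(-c\gamma^2n/\log(2/\gamma))$.

Now let $j\ge1$. The domain $\Omega$ lies in the disk of radius $2n$ about $j$, so $g(j,x)\le\log(2n/|x-j|)$ on $\Omega$. Hence $\int g(j,x)\,dx\le4n$ and $\int g(j,x)^2dx\le8n$. Along the real axis, $g(j,\cdot)$ decreases away from $j$, so these integrals bound the corresponding sums over integers $k\ne j$. Treating $k=0$ separately, we get

$$\mathbb EX_j\le\log(2n)+4\gamma n.$$

By Hoeffding's inequality, $X_j\le\log(2n)+5\gamma n$ except with probability $e^{-\gamma^2n/4}$. A union bound and (6) complete the proof. ∎

## Appendix C: Proof of Lemma 3

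The idea is that only the transfer function inside the gap needs to be learned. Write $b=b(W)$ and put

$$F(w)=\sum_l\frac{\mu_l}{w-z_l}=\sum_{s\ge0}\theta_sw^{-s-1},\qquad U(w)=\sum_{s=0}^{n-1}u_{t-s}w^{s-n}.$$

Comparing Laurent coefficients gives

$$\sum_{s<n}(c*\theta)_su_{t-s}=\frac1{2\pi i}\oint_{|w|=1+n^{-2}}P(w)U(w)F(w)\,dw.$$

On this circle, $|P|\le eG$, $|U|\le n$ and $|F|\le Ln^2$.

**Part I: Near the wedge.** If $|\arg w|\le\pi b+n^{-2}$, then $w$ is within $2n^{-2}$ of a radial segment of length one contained in $W$. Repeated use of Markov's inequality gives $|P^{(k)}|\le(2n^2)^k\alpha$ on that segment. Taylor's formula yields $|P(w)|\le e^4\alpha$. This part of the integral is $O(Ln^3\alpha)$.

**Part II: Inside the gap.** On the rest of the circle, $\tau=|\arg w|-\pi b$ lies in $[n^{-2},\pi]$ and $\operatorname{dist}(w,W)\ge\tau/\pi$. Cut this part into $O(\log n)$ arcs, on each of which $\tau$ varies by a factor at most $1.05$. Let $w_i$ be the endpoint of arc $i$ with the smaller $\tau$, and let $d_i=\operatorname{dist}(w_i,W)\ge n^{-2}$. On that arc, $|w-w_i|\le d_i/2$ and

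$$F(w)=\frac1{d_i}\sum_{k\ge0}x_{ik}\Bigl(\frac{w_i-w}{d_i}\Bigr)^k,\qquad x_{ik}=\sum_l\mu_l\Bigl(\frac{d_i}{w_i-z_l}\Bigr)^{k+1},\qquad|x_{ik}|\le L.$$

Discarding the terms with $k\ge q$ changes the integral by $O(Ln^3G2^{-q})$. What remains is a linear form in the $x_{ik}$ with $k<q$. Its coefficients are known to the learner and have size $O(n^3G)$. Take its real part, and let $x^*$ list the real and imaginary parts of these $x_{ik}$. This vector does not depend on $P$ or $t$. ∎

## Appendix D: Proof of Theorem 3

The first output may be $\pm1$, so $V_T\ge1$ and we may assume that $N$ is large.

**Part I: The prior.** Let $\omega=e^{2\pi i/N}$, $q=\lfloor bN/2\rfloor$ and $d=2q+1=bN+O(1)$. Draw $y\sim\mathcal N(0,\Pi)$ in $\mathbb R^N$, where

$$\Pi_{st}=\frac1N\sum_{|k|\le q}\omega^{k(s-t)}$$

is a projection of rank $d$. Extend $y$ periodically. It is the impulse response of a system with eigenvalues $\omega^k\in W$. By Parseval and Cauchy–Schwarz, its weights in (2) have total modulus at most $\sqrt N\|y\|_\infty$. So (G2) applies.

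For $A\subseteq[N]$, let

$$\sigma_t^2(A)=\operatorname{Var}(y_t\mid y_s:s\in A,\ s<t).$$

If $A$ is the set of revealed rounds, every learner has expected loss at least $\sum_t\sigma_t^2(A)$. Since $p\le b+N^{-1/2}$, the central limit theorem shows that $|A|\le d$ with probability at least some $c(b)>0$. On that event, add uniformly random rounds until $|A|=d$. This only decreases the variances and produces a uniform $d$-subset.

It therefore suffices to prove, for uniform $A$ of size $d$ and every $\eta>0$, that

$$\mathbb E\sum_{t\in A}\sigma_t^2(A)=\Omega(N^{1-2\eta}).\tag{9}$$

The factor $2$ and the logarithm from (G2) are absorbed by decreasing $\eta$. Choose $t$ uniformly from $A$ and put $Z_N=\log(1/\sigma_t^2(A))/\log N\ge0$.

**Part II: The mean of $Z_N$.** The Vandermonde formula gives

$$\prod_{t\in A}\sigma_t^2(A)=\det\Pi_{A,A}=N^{-d}\prod_{s,t\in A,\ s<t}|\omega^s-\omega^t|^2.$$

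Since $\prod_{j=1}^{N-1}|1-\omega^j|=N$, the average of $\log|\omega^s-\omega^t|$ over distinct pairs is $\log N/(N-1)$. Therefore

$$\mathbb EZ_N=1-\frac{d-1}{N-1}\longrightarrow1-b.\tag{10}$$

**Part III: A lower bound on $Z_N$ with almost the same mean.** Suppose $P$ is monic of degree $n<t$ and uses only lags $j$ with $t-j\in A$. Then

$$\sigma_t^2(A)\le\operatorname{Var}\Bigl(\sum_{j=0}^nc_jy_{t-j}\Bigr)=\frac1N\sum_{|k|\le q}|P(\omega^k)|^2\le\sup_W|P|^2.$$

By (6), it follows that $Z_N\ge2X_0/\log N$.

Fix a finite set $\mathcal G\subset(0,1)\times(0,\infty)$. For $(\tau,v)\in\mathcal G$, take $n=\lfloor N^\tau\rfloor$ and $a=v^2\log N$. Evaluate the right side of (8) with $b$ in place of $p$ and $\chi_j=\mathbf 1[t-j\in A]$, and multiply it by $2/\log N$. Let $Y_N$ be the maximum of these numbers and zero. If $t$ does not exceed all the chosen $n$, an event of probability $o(1)$, put $Y_N=0$. Then $0\le Y_N\le Z_N$.

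Only $o(N)$ indicators enter $Y_N$. For an urn of $N-1$ balls in two colors, $k$ draws with and without replacement differ by $O(k/N)$ in total variation [19]. Also $(d-1)/(N-1)=b+O(1/N)$. So we may compute the limit law of $Y_N$ with independent Bernoulli$(b)$ indicators.

By (7), $\sum_{j\le n}(g(j)-2\sqrt{a/j})^2=O(a\log(2a))$. Up to an error tending to zero in probability, the number attached to $(\tau,v)$ is therefore

$$\frac{4v}{\sqrt{\log N}}\sum_{j\le N^\tau}\frac{\chi_j-b}{\sqrt j}-4bv^2.$$

Let $B_\tau$ be standard Brownian motion. The multivariate Lindeberg central limit theorem shows that $Y_N$ converges in law to

$$Y=\max\Bigl\{0,\ \max_{(\tau,v)\in\mathcal G}\bigl(4v\sqrt{b(1-b)}\,B_\tau-4bv^2\bigr)\Bigr\}.$$

As $\mathcal G$ increases to a dense set, $Y$ increases to

$$Z=(1-b)\Bigl(\sup_{0\le\tau\le1}B_\tau\Bigr)^2.$$

By the reflection principle, $Z/(1-b)$ is distributed as the square of a standard Gaussian. Thus $\mathbb EZ=1-b$, which agrees with (10).

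**Part IV: Conclusion.** Let $\pi_\eta=\Pr(Z<\eta)>0$, and choose $\mathcal G$ with $\mathbb EY\ge1-b-\eta\pi_\eta/2$. Fatou's lemma and (10) give

$$\limsup_N\mathbb E(Z_N-Y_N)\le\eta\pi_\eta/2.$$

Since $Z_N\ge Y_N$, Markov's inequality yields $\Pr(Z_N-Y_N\ge\eta)\le\pi_\eta/2+o(1)$. Convergence in law gives $\liminf\Pr(Y_N<\eta)\ge\Pr(Y<\eta)\ge\pi_\eta$. Hence

$$\Pr\bigl(\sigma_t^2(A)>N^{-2\eta}\bigr)=\Pr(Z_N<2\eta)\ge\pi_\eta/2-o(1).$$

Multiplying by $dN^{-2\eta}$ proves (9). ∎
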